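\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\ind}{ind}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Closed forms for CUSUM run lengths]{Closed forms for CUSUM run lengths: analytic exponential families and the Gaussian case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ivanovs and Yamazaki expressed the average run length of the CUSUM procedure through finitely many matrix exponentials when a phase-type density changes by exponential tilting. We prove a converse. Take independent observations from the exponential family generated by a real-analytic density on $(0,\infty)$ or on $\R$. If the density is matrix-exponential, then the average run length and Lorden's delay are piecewise elementary functions of the threshold. Otherwise, for almost every pair of pre- and post-change parameters, neither has a piecewise closed form. Here a closed form may use algebraic operations, indefinite integrals and solutions of linear differential equations, nested finitely often. For a shift in a Gaussian mean we derive an exact series formula, valid for every threshold. We also show that, for every nonzero shift, the average run length, the delay, the optimal threshold and Lorden's minimax value satisfy no algebraic differential equation.

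\smallskip
\noindent AMS 2020 Subject Classifications: 62L10, 60G50, 12H05, 45E10.\\
\textbf{Keywords:} CUSUM, average run length, matrix-exponential distributions, Gaussian random walk, Picard--Vessiot extensions, differential transcendence.
\end{abstract}

\maketitle

\section{Introduction}

The cumulative sum (CUSUM) procedure of Page \cite{Page} monitors a sequence of observations and raises an alarm when the reflected log-likelihood ratio (LLR) process exceeds a threshold $A$. For independent observations it solves Lorden's minimax detection problem \cite{Lorden,Moustakides}. Its design rests on two functions of $A$: the \emph{average run length} (ARL) to a false alarm, and the \emph{delay} in the worst case.

Finite formulas for these functions are rare. They were found for exponential observations by Vardeman and Ray \cite{VR} and for Erlang observations by Knoth \cite{Knoth}. Ivanovs and Yamazaki \cite{IY}, building on the work of Albrecher et al.\ \cite{AAI} on Wald's test, covered every phase-type (PH) density that changes by exponential tilting. Their answer is rational in finitely many matrix exponentials, whose number grows with $A$. For other continuous models, including the Gaussian one, it is customary to solve an integral equation numerically or to use an approximation; see the survey \cite[Sec.~2.2]{Noonan}. This leaves open whether the missing formulas have not been found or do not exist.

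We answer this question for analytic exponential families, up to a null set of parameters, and we treat the Gaussian mean shift without exceptions. There are three results.

\begin{enumerate}
\item \emph{A converse to \cite{IY}} (Theorem \ref{thm:main}). Let the family be generated by an analytic density on $(0,\infty)$ or on $\R$. If the density is matrix-exponential, the ARL and the delay are piecewise elementary in $A$. If it is not, then for almost every pair of parameters neither has a piecewise closed form. The closed forms allowed include all finite expressions in elementary, error, incomplete gamma, Bessel and hypergeometric functions and their indefinite integrals. For densities on $\R$ we exclude a closed form on every interval of thresholds. For densities on $(0,\infty)$ we exclude it on an initial interval, which rules out any formula covering all thresholds.

\item \emph{An exact series for Gaussian increments} (Theorem \ref{thm:series}). For every $A>0$ we obtain the generating function of the run length and, for nonzero drift, its mean. The coefficients are values of Siegmund's overshoot function at the complex roots of the Cram\'er equation.

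\item \emph{No differential equation in the Gaussian case} (Theorem \ref{thm:hyper} and Corollary \ref{cor:lorden}). For every nonzero shift, the ARL and the delay satisfy no algebraic differential equation in $A$. The same holds for the optimal threshold and the minimax delay as functions of the prescribed ARL. This also excludes formulas using inverse functions, elliptic functions or Painlev\'e transcendents.
\end{enumerate}

To our knowledge, no impossibility theorem of this kind was known for the CUSUM procedure. For the Gaussian walk, the closest earlier work is the corrected diffusion approximation of Siegmund \cite{Siegmund} and the asymptotic expansions of Lotov \cite{Lotov} for distant boundaries. Convergent series for one boundary are due to Chang and Peres \cite{CP} and Janssen and van Leeuwaarden \cite{JvL}. Our series starts from the classical reduction of a two-boundary problem to two equations on a half-line \cite{Kemperman,Lotov}, which we solve explicitly.

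The main new idea is in the proof of (1). The normalizing constant of a tilted density is, for most parameters, transcendental over the other numbers that enter the Taylor series of the ARL. We may therefore regard it as a large element of a non-archimedean field. A closed form then turns out to be a quotient of bounded power series on the unit disc. An identity derived from Krein's differential system \cite{Krein} transfers this bound to the Fredholm determinant of Page's integral equation. That determinant is bounded only if the kernel has finite rank. The argument uses a theorem of Kumbhakar and Srinivasan \cite{KS} on differential subfields and one of Lazard \cite{Lazard} on power series. For (3) we adapt Ostrowski's argument for Dirichlet series \cite{Ostrowski} to complex exponents.

Section \ref{sec:prelim} defines closed forms and collects the identities we need. Section \ref{sec:class} proves the classification. Sections \ref{sec:series} and \ref{sec:hyper} treat the Gaussian case, and Section \ref{sec:num} gives a numerical check. Two auxiliary proofs are in the appendix.

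\section{Preliminaries}\label{sec:prelim}

\subsection{Change-point detection and CUSUM}
Independent observations $\zeta_1,\zeta_2,\dots$ have density $f_0$ up to an unknown time $k$ and density $f_1$ afterwards. We write $\mathrm E_k$ for the corresponding expectation, $0\le k\le\infty$. With $\xi_n=\log(f_1(\zeta_n)/f_0(\zeta_n))$, set
\[
L_n=\xi_1+\dots+\xi_n,\qquad R_0=0,\quad R_n=(R_{n-1}+\xi_n)^+,\qquad T_A=\inf\{n\ge1:R_n>A\}.
\]
The ARL is $\mathrm E_\infty T_A$. Lorden's measure $\sup_k\operatorname{ess\,sup}\mathrm E_k((T-k)^+\mid\zeta_1,\dots,\zeta_k)$ equals $\mathrm E_0T_A$ for $T=T_A$; this is the delay. If $\mathrm E_\infty T_{A_\beta}=\beta$, then $T_{A_\beta}$ minimizes Lorden's measure subject to $\mathrm E_\infty T\ge\beta$ \cite{Moustakides}.

Under both $\mathrm E_\infty$ and $\mathrm E_0$ the increments are i.i.d. We therefore let $\p$ and $\e$ refer to an arbitrary i.i.d.\ sequence $(\xi_n)$ with density $f$. Multiplying the increments by a positive constant only rescales $A$.

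\subsection{Closed forms}
An \emph{exponential polynomial} is a finite sum of terms $cx^je^{\lambda x}$ with $c,\lambda\in\CC$ and integers $j\ge0$. A density on $(0,\infty)$ of this form is called \emph{matrix-exponential}. Every PH density is of this form. No nonzero exponential polynomial is integrable on $\R$.

A \emph{Picard--Vessiot extension} of a differential field $E$ is generated by the entries of a fundamental matrix of a linear system $u'=Bu$ over $E$, and has no new constants \cite{vdPS}. An analytic function $y$ on an interval has a \emph{closed form} if the field $\CC(A)\langle y\rangle=\CC(A,y,y',\dots)$ embeds in a finite tower of Picard--Vessiot extensions of $\CC(A)$.

This class contains the algebraic functions and all solutions of linear differential equations with rational coefficients. It is stable under arithmetic, composition, differentiation and indefinite integration. The constants in a closed form may depend on the model in any way. A function on $(0,\infty)$ has a \emph{piecewise closed form} if it has a closed form on each interval $(A_j,A_{j+1})$, for some $0=A_0<A_1<\dots\to\infty$.

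\begin{lemma}\label{lem:descent}
If $y$ has a closed form, there are differential fields $\CC(A)=E_0\subset\dots\subset E_n=\CC(A)\langle y\rangle$ with the following property. Each $E_i$ is generated over $E_{i-1}$ by the coordinates of a vector $w$ that has one coordinate equal to $1$ and satisfies
\[
w'=Bw+\lambda w,
\]
where $B$ is a matrix over $E_{i-1}$ and $\lambda\in E_i$.
\end{lemma}

\begin{proof}
We use \cite[Thm.~1.2]{KS}. It states that, over a differential field $E_0$ of characteristic zero with algebraically closed constants, any intermediate differential field of a finite tower of Picard--Vessiot extensions is reached by a finite chain in which each $E_i$ is a differential subfield of a Picard--Vessiot extension $F$ of $E_{i-1}$.

Let $G$ be the Galois group of $F/E_{i-1}$, and let $G'$ be the subgroup fixing $E_i$. By Chevalley's theorem, $G'$ is the stabilizer of a line $\CC u$ in a finite-dimensional representation of $G$. This representation is the solution space over $F$ of a system $u'=Bu$ with $B$ over $E_{i-1}$ \cite[Thm.~2.33]{vdPS}. Choose $u_j\ne0$ and put $w=u/u_j$. Then $w'=Bw-(Bw)_jw$, so $E_{i-1}(w)$ is a differential field.

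An element of $G$ fixes $w$ exactly when it maps $u$ to a multiple of $u$. The factor is then constant, because both vectors solve the system. So the group fixing $E_{i-1}(w)$ is $G'$, and the Galois correspondence gives $E_{i-1}(w)=E_i$.
\end{proof}

\subsection{Differential identities for the run length}\label{sec:krein}
Suppose that $f$ is analytic and not identically zero on $(-\delta,\delta)$, where $0<\delta\le\infty$. Fix $z\in(0,1]$. For $0\le A<\delta$ let
\[
(K_Au)(x)=\int_0^Azf(y-x)u(y)\,\D y,\qquad x\in[0,A].
\]
The walk leaves $[0,A]$ geometrically fast, so $K_A$ has spectral radius less than one. Let $D(A)=\det(I-K_A)$ be the Fredholm determinant, and let $\Gamma_A(x,y)$ be the kernel of $\sum_{n\ge1}K_A^n$. With $N$ the first time that $x+L_n\notin[0,A]$, put
\[
m_A(x)=\e\sum_{n=0}^{N-1}z^n,\qquad p_A(x)=\e(z^N;\,x+L_N>A).
\]
These are the unique solutions of
\begin{equation}\label{eq:page}
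m_A=1+K_Am_A,\qquad p_A(x)=z\p(\xi_1>A-x)+(K_Ap_A)(x).
\end{equation}
We consider the following functions of $A$:
\begin{gather*}
m=m_A(0),\quad \hat m=m_A(A),\quad p=p_A(0),\quad\hat p=1-p_A(A),\\
a=\Gamma_A(0,A),\quad b=\Gamma_A(A,0),\quad \ell=m/p,\quad v=1/p.
\end{gather*}
Note that $p\ge z\p(\xi_1>A)>0$, and that $a\ge zf(A)$ is not identically zero. Rescaling $[0,A]$ to $[0,1]$ shows that these functions and $D$ are analytic on $[0,\delta)$. The system \eqref{eq:krein} below is that of Krein \cite{Krein}.

\begin{lemma}\label{lem:krein}
We have $\e T_A=\ell$ if $z=1$, and $\e z^{T_A}=1/(1+(1-z)\ell)$ if $z<1$. Moreover,
\begin{gather}
m'=a\hat m,\qquad\hat m'=bm,\qquad p'=-a\hat p,\qquad\hat p'=-bp,\label{eq:krein}\\
\ell'=av^2,\qquad(\log D)''=-ab=\frac{v''}{v}-\frac{\ell''}{\ell'}\,\frac{v'}{v}.\label{eq:key}
\end{gather}
\end{lemma}

\begin{proof}
The CUSUM statistic restarts whenever the walk exits downwards. Hence $\e T_A=\e N/\p(L_N>A)$ and $\e z^{T_A}=p/(1-\e(z^N;L_N<0))$, as in \cite{Page}. The last denominator is $p+(1-z)m$.

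Write the equations on an interval $[l,r]$, drop the subscript $A$, and differentiate in the endpoints. This gives
\begin{align*}
\partial_rm(x)&=\Gamma(x,r)m(r),&\partial_rp(x)&=-\Gamma(x,r)(1-p(r)),&\partial_r\Gamma(x,y)&=\Gamma(x,r)\Gamma(r,y),\\
\partial_lm(x)&=-\Gamma(x,l)m(l),&\partial_lp(x)&=-\Gamma(x,l)p(l),&\partial_l\log D&=\Gamma(l,l).
\end{align*}
Translation invariance yields \eqref{eq:krein}, together with $(\log D)'=-\Gamma_A(0,0)$ and $(\log D)''=-ab$.

By \eqref{eq:krein}, $p\hat m+\hat pm$ is constant, and it equals $1$ at $A=0$. Therefore $\ell'=av^2$ and $v'=\ell'\hat p$. Differentiating once more gives $v''=(\ell''/\ell')v'-abv$.
\end{proof}

\section{Classification of the models with a closed form}\label{sec:class}

Let $\mathcal I$ be $(0,\infty)$ or $\R$. Let $g$ be a probability density that is analytic on $\mathcal I$ and zero elsewhere. Assume that $\kappa(\theta)=\log\int e^{\theta x}g(x)\,\D x$ is finite on a nonempty open interval $\Theta$, and put $g_\theta(x)=e^{\theta x-\kappa(\theta)}g(x)$. For $f_0=g_{\theta_0}$ and $f_1=g_{\theta_1}$ with $\theta_0\ne\theta_1$, the LLR increments are
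\begin{equation}\label{eq:llr}
\xi_n=(\theta_1-\theta_0)(\zeta_n-c),\qquad c=\frac{\kappa(\theta_1)-\kappa(\theta_0)}{\theta_1-\theta_0}\in\mathcal I.
\end{equation}
Set $A^*=|\kappa(\theta_1)-\kappa(\theta_0)|$ if $\mathcal I=(0,\infty)$, and $A^*=\infty$ if $\mathcal I=\R$.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item Suppose that $\mathcal I=(0,\infty)$ and $g$ is matrix-exponential. Then, for all $\theta_0\ne\theta_1$ in $\Theta$, both $\mathrm E_\infty T_A$ and $\mathrm E_0T_A$ are quotients of exponential polynomials on each interval $(jA^*,(j+1)A^*)$, $j\ge0$.
\item In every other case, for Lebesgue almost every $(\theta_0,\theta_1)\in\Theta^2$, neither function has a closed form on any subinterval of $(0,A^*)$. In particular, neither has a piecewise closed form.
\end{enumerate}
\end{theorem}

For PH densities, part (1) is contained in \cite{IY}. The extension to matrix-exponential densities is easy and is given in Appendix \ref{app:me}. Part (2) rests on the following local criterion, which requires neither exponential tilting nor any moment condition.

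\begin{proposition}\label{prop:crit}
In the setting of Section \ref{sec:krein}, suppose that $zf=\gamma\phi$ on $(-\delta,\delta)$, where the constant $\gamma$ is transcendental over $\Bbbk=\Q(\phi(0),\phi'(0),\phi''(0),\dots)$. If $\ell$ has a closed form on a subinterval of $(0,\delta)$, then $f$ is an exponential polynomial on $(-\delta,\delta)$.
\end{proposition}

\subsection{Power series on a non-archimedean disc}
Let $C_d=\CC((t^{1/d}))$. The field $C=\bigcup_{d\ge1}C_d$ of Puiseux series is algebraically closed. We give it the absolute value $|c|=e^{-\operatorname{ord}_tc}$, for which every nonzero complex number has absolute value $1$.

Let $\mathcal O_d$ be the ring of series $y=\sum_{j\geq0} y_jA^j$ over $C_d$ such that $|y_j|r^j\to0$ for every $r<1$. Let $\mathcal M$ be the fraction field of $\bigcup_d\mathcal O_d$. Let $\mathcal B\subset\mathcal M$ consist of the quotients of those series whose coefficients are bounded. Both fields contain $C(A)$ and are stable under $\vartheta=A\,\D/\D A$.

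Below, $r$ denotes a number in $(0,1)$ with $\log r\notin\Q$. For $0\ne y\in\mathcal O_d$, the maximum $|y|_r=\max_j|y_j|r^j$ is then attained at a single index $\ind_r(y)$. This is the analogue of the central index of Wiman--Valiron theory. The norm is multiplicative and the index is additive, so both extend to $\mathcal M\setminus\{0\}$. We write $y\equiv\tilde y$ if $|y-\tilde y|_r<1$.

We need two facts. First, $|\vartheta y|_r\le|y|_r$, and a nonzero $y$ is a monomial times a factor $\equiv1$. It follows by induction that
\begin{equation}\label{eq:index}
\vartheta^jy/y\equiv\ind_r(y)^j,\qquad 0\ne y\in\mathcal M,\quad j\ge0.
\end{equation}

Second, for $0\ne y\in\mathcal O_d$ the index is nondecreasing in $r$, and
\begin{equation}\label{eq:bounded}
\sup_r\ind_r(y)<\infty\quad\Longleftrightarrow\quad\sup_j|y_j|<\infty.
\end{equation}
Indeed, if the index never exceeds $J$, then $|y_j|r^j\le\max_{i\le J}|y_i|$ for all $r$. Conversely, the valuation of $C_d$ is discrete, so bounded coefficients attain their maximum at some $J$, and then $\ind_r(y)\le J$. In particular, for each nonzero $y\in\mathcal B$ there is one monomial $cA^j$, with $j\in\Z$, such that $y/(cA^j)\equiv1$ for all $r$ near $1$.

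\begin{lemma}\label{lem:bounded}
Let $w\in\mathcal M^n$ have one coordinate equal to $1$. Suppose that $\vartheta w=Bw+\lambda w$, where $B$ is a matrix over $\mathcal B$ and $\lambda\in\mathcal M$. Then $w\in\mathcal B^n$.
\end{lemma}

\begin{proof}
Since $C_d$ is complete and discretely valued, every finitely generated ideal of $\mathcal O_d$ is principal \cite{Lazard}. Hence, for some $d$, the vector $w$ is proportional to a vector $u\in\mathcal O_d^n$ with $h^\top u=1$ for some $h\in\mathcal O_d^n$. We have $\vartheta u=Bu+\tilde\lambda u$ with $\tilde\lambda\in\mathcal M$.

Let $s\neq0$ be a bounded series such that the entries of $sB$ are bounded series. After enlarging $d$, we get $s\tilde\lambda=h^\top(s\vartheta u-sBu)\in\mathcal O_d$. The equation for a coordinate of $u$ with the largest norm gives
\[
|s\tilde\lambda|_r\le\max\big(|s|_r,\max_{i,j}|sB_{ij}|_r\big).
\]
The right side is bounded in $r$, so $\tilde\lambda\in\mathcal B$.

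The $\mathcal B$-span of the coordinates of $u$ is therefore stable under $\vartheta$. So each nonzero coordinate $y$ satisfies a nontrivial equation $\sum_{j=0}^ns_j\vartheta^jy=0$ with $s_j\in\mathcal B$. For $r$ near $1$, the ordering of the norms $|s_j|_r$ does not depend on $r$. After dividing by a coefficient of largest norm, we have $s_j\equiv\sigma_j$ for all $r$ near $1$, with fixed complex numbers $\sigma_j$ that are not all zero.

By \eqref{eq:index}, the complex number $\sum_j\sigma_j\ind_r(y)^j$ has absolute value less than $1$ in $C$, so it vanishes. Thus $\ind_r(y)$ takes finitely many values as $r\uparrow1$. Now \eqref{eq:bounded} gives $y\in\mathcal B$. The coordinates of $w$ are ratios of those of $u$.
\end{proof}

\subsection{Proof of the criterion}
\begin{proof}[Proof of Proposition \ref{prop:crit}]
The field $\Bbbk$ is countable and $\gamma$ is transcendental over it. The field $C$ is algebraically closed and has the cardinality of the continuum. Hence there is a field embedding $\iota:\CC\to C$ that is the identity on $\Bbbk$ and sends $\gamma$ to $1/t$. Applied to coefficients, it embeds the differential field $\CC((A))$ in $C((A))$. We identify our functions with their Taylor series at $A=0$. By analyticity on $[0,\delta)$, this preserves all algebraic differential relations.

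(1) \emph{The series $\iota D$, $\iota\ell$ and $\iota v$ belong to $\mathcal M$.} Let $\mathcal H_n=\det[\phi^{(i+j)}(0)]_{i,j=0}^{n-1}$, and let $\Delta$ denote the Vandermonde product. Antisymmetry and Taylor's formula give
\begin{equation}\label{eq:vdm}
\det[\phi(y_j-x_i)]_{i,j=1}^n=\Delta(x)\Delta(y)\Big(\pm\frac{\mathcal H_n}{\prod_{i<n}(i!)^2}+O(\|x\|+\|y\|)\Big).
\end{equation}
Fredholm's expansion therefore reads $D=\sum_n\gamma^nD_n$, where
\begin{equation}\label{eq:Dn}
D_n=\frac{(-1)^n}{n!}\int_{[0,A]^n}\det[\phi(x_j-x_i)]\,\D x=c_n\mathcal H_nA^{n^2}+\dots\in\Bbbk[[A]]
\end{equation}
and $c_n$ is a nonzero rational number.

With $\Psi(x)=\int_0^x\phi$, equation \eqref{eq:page} gives
\[
m=1+\int_0^A\Gamma_A(0,y)\,\D y,\qquad p=p(0)m-\gamma\tilde p,\qquad\tilde p=\Psi(A)+\int_0^A\Gamma_A(0,y)\Psi(A-y)\,\D y.
\]
In Fredholm's expansion of $D\,\Gamma_A(0,y)$, the coefficient of $\gamma^n$ is a rational multiple of an $(n-1)$-fold integral of a determinant \eqref{eq:vdm}. So $Dm$ and $D\tilde p$, like $D$, have the form $\sum_n\gamma^nP_n$ with $P_n\in A^{n^2}\Bbbk[[A]]$. These expansions converge uniformly for small complex $A$, by Hadamard's inequality.

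In each of the three series, the coefficient of $A^j$ is thus a polynomial in $\gamma$ over $\Bbbk$ of degree at most $\sqrt j$. Its image under $\iota$ has absolute value at most $e^{\sqrt j}$. Hence $\iota D$, $\iota(Dm)$ and $\iota(D\tilde p)$ lie in $\mathcal O_1$. Since $\iota(p(0))\in C$, the claim follows.

(2) \emph{We have $\iota\ell\in\mathcal B$.} Take the chain $(E_i)$ of Lemma \ref{lem:descent} for $y=\ell$. By (1), every $\iota E_i$ is contained in $\mathcal M$, and clearly $\iota E_0\subset\mathcal B$. If $\iota E_{i-1}\subset\mathcal B$, then Lemma \ref{lem:bounded} gives $\iota E_i\subset\mathcal B$.

(3) \emph{The coefficients of $\iota D$ are bounded.} By (2), $\ind_r(\iota\ell')$ equals a fixed integer $J$ for all $r$ near $1$. Write $i_r=\ind_r(\iota v)$. Multiplied by $A^2$, the second identity in \eqref{eq:key} becomes
\[
\frac{\vartheta^2D}{D}-\Big(\frac{\vartheta D}{D}\Big)^2-\frac{\vartheta D}{D}=\frac{\vartheta^2v}{v}-\frac{\vartheta v}{v}-\frac{\vartheta\ell'}{\ell'}\,\frac{\vartheta v}{v}.
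\]
Apply $\iota$ and \eqref{eq:index}. Two integers related by $\equiv$ are equal, so
\[
\ind_r(\iota D)=i_r(J+1-i_r)\le(J+1)^2/4.
\]
The claim follows from \eqref{eq:bounded}.

(4) If $\mathcal H_n\ne0$, then by \eqref{eq:Dn} the coefficient of $A^{n^2}$ in $\iota D$ has absolute value $e^n$. By (3), $\mathcal H_n=0$ for all large $n$. Kronecker's theorem on Hankel determinants now shows that the sequence $\phi^{(j)}(0)$ obeys a linear recurrence with constant coefficients. So $\phi$ solves a linear differential equation with constant coefficients, and is an exponential polynomial.
\end{proof}

\subsection{The case of exponential tilting}
\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
By assumption, $g$ is not an exponential polynomial on $\mathcal I$, and hence not on any subinterval. Rescale the increments \eqref{eq:llr} to $\pm(\zeta_n-c)$. If $\zeta_n$ has density $g_\theta$, their density is $f=\gamma\phi$, where
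\[
\gamma=\gamma(c,\theta)=e^{\theta c-\kappa(\theta)},\qquad\phi(x)=e^{\pm\theta x}g(c\pm x).
\]
We may take $\delta=c$ if $\mathcal I=(0,\infty)$, and $\delta=\infty$ otherwise. This corresponds to $A^*$ on the original scale.

Let $\mathcal N$ be the Borel set of those $(c,\theta)\in\mathcal I\times\Theta$ for which $\gamma(c,\theta)$ is algebraic over $\Q(\theta,g(c),g'(c),\dots)$. Outside $\mathcal N$, Proposition \ref{prop:crit} with $z=1$ excludes a closed form.

Fix $c$, and suppose that the section of $\mathcal N$ at $c$ is uncountable. There are countably many polynomials in two variables over $\Q(g(c),g'(c),\dots)$. So one nonzero polynomial vanishes at $(\theta,\gamma(c,\theta))$ for uncountably many $\theta$, and then for all $\theta\in\Theta$ by analyticity. Thus $\gamma(c,\cdot)$ is an algebraic function. This happens for at most one $c$, since $\gamma(c,\theta)/\gamma(c',\theta)=e^{(c-c')\theta}$. By Fubini's theorem, $\mathcal N$ is a null set.

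Finally, $\kappa$ is strictly convex, so both partial derivatives of $c$ in \eqref{eq:llr} are positive. The maps $(\theta_0,\theta_1)\mapsto(c,\theta_0)$ and $(\theta_0,\theta_1)\mapsto(c,\theta_1)$ are therefore local diffeomorphisms off the diagonal. Both preimages of $\mathcal N$ are null.
\end{proof}

The criterion also applies to the distribution of the run length, and to a fixed pre-change density as in \cite{IY}.

\begin{corollary}\label{cor:variants}
\begin{enumerate}
\item Let the increment density $f$ be analytic on $(-\delta,\delta)$ and not an exponential polynomial there. For all but countably many $z\in(0,1)$, the function $A\mapsto\e z^{T_A}$ has no closed form on any subinterval of $(0,\delta)$.
\item Let $g$ be as in Theorem \ref{thm:main}(2), and suppose that the function $g$ is transcendental over $\Q(g'/g,g''/g,\dots)$. Take $f_0=g$ and $f_1=g_\theta$. For all but countably many $\theta\in\Theta\setminus\{0\}$, the function $\mathrm E_\infty T_A$ has no closed form on any subinterval of $(0,A^*)$.
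\end{enumerate}
\end{corollary}

\begin{proof}
(1) Apply Proposition \ref{prop:crit} with $\gamma=z$ and $\phi=f$.

(2) Take $\gamma=g(c)$ and $\phi(x)=g(c\pm x)/g(c)$, discarding the zeros of $g$. If $\gamma$ is algebraic over $\Bbbk$, then $c$ is a zero of $P(g)$ for some nonzero polynomial $P$ over $\Q[g'/g,g''/g,\dots]$. There are countably many such $P$, and each $P(g)$ is a nonzero meromorphic function on $\mathcal I$. So countably many $c$ are excluded. The map $\theta\mapsto c=\kappa(\theta)/\theta$ is injective.
\end{proof}

\begin{example}
Corollary \ref{cor:variants}(2) covers gamma densities with non-integer shape, Weibull densities with shape $\alpha\ne1$, and lognormal and inverse Gaussian densities. In each case the functions $g^{(j)}/g$ lie in $\CC(x)$, $\CC(x,x^\alpha)$ or $\CC(x,\log x)$, whereas $g$ decays faster than every power of $x$. The gamma shape $1/2$ corresponds to a change in the variance of centred Gaussian observations.
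\end{example}

\section{Series expansion in the Gaussian case}\label{sec:series}

From now on the increments are $\mathcal N(\mu,1)$. For a change from $\mathcal N(0,1)$ to $\mathcal N(\theta,1)$, the ARL corresponds to $\mu=-|\theta|/2$ and the delay to $\mu=|\theta|/2$, with the threshold divided by $|\theta|$.

Let $z=e^{-q}$ with $q\ge0$, and assume that $\mu^2+2q>0$. The roots of $z\,\e e^{(s-\mu)\xi_1}=1$ in the right half-plane are
\[
\rho_k=\sqrt{\mu^2+2q+4\pi\ii k},\qquad k\in\Z.
\]
They satisfy $|\arg\rho_k|<\pi/4$. The real part $\Re\rho_k$ increases strictly with $|k|$ and is at least $\sqrt{2\pi|k|}$. Let $\Phi$ be the standard normal distribution function, continued to $\CC$. Siegmund's function \cite{Siegmund} is
\[
\nu(x)=\frac2{x^2}\exp\Big(-2\sum_{n\ge1}\frac1n\Phi\big(-\tfrac12x\sqrt n\big)\Big).
\]
Put $x_k=\nu(2\rho_k)e^{-\rho_kA}$. Summing over all finite sets $S\subset\Z$, including the empty one, define
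\begin{equation}\label{eq:tau}
\tau_\pm(s)=\sum_S\ \prod_{k\in S}\Big(\pm x_k\frac{s-\rho_k}{s+\rho_k}\Big)\prod_{\substack{j,k\in S\\j<k}}\Big(\frac{\rho_j-\rho_k}{\rho_j+\rho_k}\Big)^2.
\end{equation}
At $s=\infty$ the fractions involving $s$ are replaced by $1$. We show below that $\rho_k^2\nu(2\rho_k)$ is bounded. Since $|\rho_j-\rho_k|\le|\rho_j+\rho_k|$, the series converges absolutely for every $A>0$ and $s\notin\{-\rho_k\}$, and it is meromorphic in $s$. Finally, let
\[
U(s)=\tau_+(\infty)\tau_-(-s)-\tau_-(\infty)\tau_+(-s),\qquad V(s)=\tau_+(\infty)\tau_-(s)+\tau_-(\infty)\tau_+(s).
\]

\begin{theorem}\label{thm:series}
Let the increments be $\mathcal N(\mu,1)$, and let $A>0$.
\begin{enumerate}
\item For $q>0$ and $\mu\in\R$,
\[
\e e^{-qT_A}=\exp\Big(\mu A+\sum_{n\ge1}\frac{e^{-qn}}n\big(1-2\Phi(\mu\sqrt n)\big)\Big)\frac{U(\mu)}{V(\mu)}.
\]
\item For $q=0$ and $\mu\ne0$, so that $\rho_0=|\mu|$,
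\[
\e T_A=\frac1\mu\Big(A+\omega+\frac{\D}{\D s}\log\frac{(\rho_0-s)U(s)}{(\rho_0+s)V(s)}\Big|_{s=\mu}\Big).
\]
Here the singularity at $s=\mu$ is removable, and
\[
\omega=\frac{\rho_0}2+\frac1{\rho_0}-2\sum_{n\ge1}\Big(\frac{\Phi'(\rho_0\sqrt n)}{\sqrt n}-\rho_0\Phi(-\rho_0\sqrt n)\Big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Keeping only $S\subset\{0\}$ in \eqref{eq:tau} turns the formula in (2) into
\[
\frac1{2\mu^2}\Big(\nu(2|\mu|)^{2\operatorname{sgn}\mu}e^{-2\mu A}+2\mu(A+\omega)-1\Big).
\]
This is the familiar renewal-theoretic approximation, which becomes Siegmund's formula for small $\mu$. Sums of the form \eqref{eq:tau} are known as multi-soliton tau functions \cite{Hirota}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:series}]
Let $\tilde\e$ refer to $\mathcal N(0,1)$ increments. Put $\varepsilon=e^{-\rho_0^2/2}<1$ and $M(s)=\varepsilon e^{s^2/2}$. Note that
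\begin{equation}\label{eq:tilt}
zf(x)=e^{\mu x}\varepsilon\Phi'(x).
\end{equation}
By the transform of a measure we mean the integral of $e^{sx}$ against it.

(1) \emph{Two equations on a half-line.} Define the Wiener--Hopf factor $\psi$ by
\[
\log\psi(s)=-\sum_{n\ge1}\frac{\varepsilon^n}n\tilde\e(e^{-sL_n};L_n>0)=-\sum_{n\ge1}\frac{M(s)^n}n\Phi(-s\sqrt n).
\]
It is analytic and zero-free for $\Re s>-\rho_0$, and bounded for $\Re s\ge0$. For $|\Re s|<\rho_0$ we have $\psi(s)\psi(-s)=1-M(s)$. Both $\psi-1$ and $1/\psi-1$ are transforms of integrable functions on $(-\infty,0)$. Since $M(\rho_k)=1$, we have $\psi(\rho_k)^2=2\rho_k^2\nu(2\rho_k)$, which gives the bound claimed above.

Start the walk at $0$, and put
\begin{gather*}
X(s)=\tilde\e\sum_{n<N}\varepsilon^ne^{sL_n},\\
G_+(s)=\tilde\e(\varepsilon^Ne^{s(L_N-A)};L_N>A),\qquad G_-(s)=\tilde\e(\varepsilon^Ne^{sL_N};L_N<0).
\end{gather*}
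These functions are entire, and telescoping gives
\begin{equation}\label{eq:wald}
X(s)(1-M(s))=1-G_-(s)-e^{sA}G_+(s).
\end{equation}
On the imaginary axis, define integrable functions $w_+$, $w_-$ and $h$ by
\begin{gather*}
\frac{G_+(s)}{\psi(-s)}=\int_0^\infty e^{sx}w_+(x)\,\D x,\qquad\frac{1-G_-(s)}{\psi(s)}=1+\int_0^\infty e^{-sx}w_-(x)\,\D x,\\
\frac{\psi(s)}{\psi(-s)}=1+\int_\R e^{sx}h(x)\,\D x.
\end{gather*}
Divide \eqref{eq:wald} by $\psi(s)$. The left side becomes the transform of a measure on $[0,\infty)$, so the part of the right side on $(-\infty,0)$ vanishes. If we divide by $e^{sA}\psi(-s)$ instead, the part on $(0,\infty)$ vanishes. These two statements read
\begin{equation}\label{eq:hankel}
w_-=Hw_+,\qquad w_+=h_A+Hw_-,
\end{equation}
where $h_A(x)=h(A+x)$ and $(Hu)(x)=\int_0^\infty h_A(x+y)u(y)\,\D y$.

(2) \emph{The kernel.} We have $\psi(s)/\psi(-s)=\psi^2+\psi^2M/(1-M)$, and the first term contributes nothing on $(0,\infty)$. Thus, for $x>0$,
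\[
h(x)=\frac1{2\pi\ii}\int_{\ii\R}e^{-sx}\psi(s)^2\frac{M(s)}{1-M(s)}\,\D s.
\]
On $\ii\R$ we have $|\psi|^2=1-M$ and $0<M\le\varepsilon$. Plancherel's theorem gives $\|H\|\le\varepsilon<1$ on $L^2(0,\infty)$.

Close the contour to the right along $|s|^2=4\pi(n+\frac12)$. For large $n$, the point $(s^2-\rho_0^2)/2$ stays at distance at least $1$ from $2\pi\ii\Z$, so $M/(1-M)$ is uniformly bounded on these arcs. On the part $|\arg s|\le3\pi/8$ the factor $e^{-sx}$ is exponentially small in $|s|$. On the remaining part $M$ is exponentially small. So the arcs do not contribute in the limit. Since $M'(\rho_k)=\rho_k$, the residue theorem gives
\begin{equation}\label{eq:h}
h_A(x)=\sum_k\frac{\psi(\rho_k)^2}{\rho_k}e^{-\rho_k(A+x)}=\sum_k2\rho_kx_ke^{-\rho_kx}.
\end{equation}
By \eqref{eq:hankel}, the functions $w_\pm$ are therefore continuous and $O(e^{-\rho_0x})$, and $w_+\pm w_-=(I\mp H)^{-1}h_A$.

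(3) \emph{Solving the equations.} First truncate \eqref{eq:h} to $|k|\le n$. On the span of the functions $e^{-\rho_kx}$, the truncated operator has the matrix $\mathsf H_{jk}=2\rho_jx_j/(\rho_j+\rho_k)$. Expand in principal minors and use Cauchy's determinant formula. This shows that $\det(I\mp\mathsf H)$ is the truncation of $\tau_\mp(\infty)$.

Put $\mathsf b_j=2\rho_jx_j$ and $\mathsf e_k=1/(s+\rho_k)$. Then
\[
1\pm\mathsf e^\top(I\mp\mathsf H)^{-1}\mathsf b=\frac{\det(I\mp(\mathsf H-\mathsf b\mathsf e^\top))}{\det(I\mp\mathsf H)},\qquad(\mathsf H-\mathsf b\mathsf e^\top)_{jk}=\frac{s-\rho_j}{s+\rho_k}\mathsf H_{jk}.
\]
So the numerator is the truncation of $\tau_\mp(s)$. The $k$th term of $H$ has trace norm at most $\sqrt2|x_k|$, so the truncations converge in trace norm. In the limit, $\tau_\mp(\infty)=\det(I\mp H)\ne0$ and
\[
1+\int_0^\infty e^{-sx}\big(w_-(x)\pm w_+(x)\big)\,\D x=\frac{\tau_\mp(s)}{\tau_\mp(\infty)}.
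\]
This holds for $\Re s>0$, and then for $\Re s>-\rho_0$ by analyticity. Taking the sum and the difference of these two identities, we obtain
\begin{equation}\label{eq:Q}
Q(s):=\frac{e^{sA}G_+(s)}{1-G_-(s)}=e^{sA}\,\frac{\psi(-s)}{\psi(s)}\,\frac{U(s)}{V(s)},\qquad|\Re s|<\rho_0.
\end{equation}

(4) \emph{Conclusion.} For $q>0$, equation \eqref{eq:tilt} and the proof of Lemma \ref{lem:krein} give $\e e^{-qT_A}=Q(\mu)$. As $|\mu|<\rho_0$ and $M(\pm\mu)=e^{-q}$, the first formula follows.

For $q=0$ we have $Q(\mu)=1$, and Wald's identity gives $Q'(\mu)=\e L_N/p=\mu\,\e T_A$. Put
\[
\chi(s)=\frac{(\rho_0+s)\psi(-s)}{(\rho_0-s)\psi(s)}=\frac{1-M(s)}{\rho_0^2-s^2}\,\frac{(\rho_0+s)^2}{\psi(s)^2}.
\]
The second expression is analytic and nonzero at $\rho_0$. Its logarithmic derivative there is $\rho_0/2+1/\rho_0-2\psi'(\rho_0)/\psi(\rho_0)=\omega$. Since $\chi(-s)=1/\chi(s)$, the same holds at $-\rho_0$. By \eqref{eq:Q}, the quotient in the second formula equals $e^{-sA}Q(s)/\chi(s)$. Its logarithmic derivative at $\mu$ is $\mu\,\e T_A-A-\omega$.
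\end{proof}

\section{Differential transcendence in the Gaussian case}\label{sec:hyper}

An analytic function $y$ is \emph{differentially algebraic} if $P(y,y',\dots,y^{(n)})=0$ for some nonzero complex polynomial $P$. Equivalently, $\CC(y,y',\dots)$ has finite transcendence degree. Allowing $P$ to depend on $A$ gives the same class. The class contains all closed forms and is stable under arithmetic, composition and inversion. It also contains every solution of a nontrivial polynomial differential equation whose coefficients are differentially algebraic.

\begin{theorem}\label{thm:hyper}
Let the increments be $\mathcal N(\mu,1)$. If $\mu\ne0$, then $A\mapsto\e T_A$ is not differentially algebraic on any interval. The same holds for $A\mapsto\e e^{-qT_A}$, for every $q>0$ and $\mu\in\R$.
\end{theorem}

The arithmetic input is the following lemma, proved in Appendix \ref{app:rank}.

\begin{lemma}\label{lem:rank}
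For every $\rho_0>0$, the numbers $\rho_k$, $k\in\Z$, span an infinite-dimensional vector space over $\Q$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:hyper}]
By Lemma \ref{lem:krein} it is enough to consider $\ell$. Suppose that $\ell$ is differentially algebraic on an interval, and hence on $(0,\infty)$.

(1) \emph{Reduction to a Dirichlet series.} Let $y(A)$ be the value of $\Gamma_A(0,A)$ for the symmetric kernel $\varepsilon\Phi'$. By \eqref{eq:tilt},
\begin{equation}\label{eq:ab}
a=e^{\mu A}y,\qquad b=e^{-\mu A}y.
\end{equation}
Then \eqref{eq:key} gives $v''-(\ell''/\ell')v'+e^{-2\mu A}(\ell')^2v^{-3}=0$. So $v$ is differentially algebraic, and so is $y=e^{-\mu A}\ell'v^{-2}$.

The function $G_+$ is the transform of a continuous function on $[0,\infty)$ whose value at $0$ is $y(A)$, by the resolvent equation. Division by $\psi(-s)$ adds a convolution on $[0,\infty)$, which vanishes at $0$. Hence $y(A)=w_+(0)$. Iterating \eqref{eq:hankel} and using \eqref{eq:h}, we get
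\begin{equation}\label{eq:dirichlet}
y(A)=\sum_{n\text{ odd}}\ \sum_{k_1,\dots,k_n}\frac{\prod_{i=1}^n2\rho_{k_i}\nu(2\rho_{k_i})}{\prod_{i=1}^{n-1}(\rho_{k_i}+\rho_{k_{i+1}})}\,e^{-(\rho_{k_1}+\dots+\rho_{k_n})A}.
\end{equation}
This converges absolutely once $\sum_k|\rho_kx_k|<\rho_0$, which holds for large $A$.

Let $\Lambda$ be the additive semigroup generated by $0$ and the $\rho_k$. It lies in the sector $|\Im\lambda|\le\Re\lambda$ and has finitely many points in each vertical strip. Order it by real part, breaking ties by imaginary part. This order is compatible with addition. The series $\sum_{\lambda\in\Lambda}c_\lambda e^{-\lambda A}$ that converge absolutely for large $A$ form a differential ring. Their coefficients are unique, because a nonzero finite sum of purely oscillating exponentials does not tend to zero. Call $\lambda$ an \emph{exponent} of such a series if $c_\lambda\ne0$. From now on $c_\lambda$ denotes the coefficients of $y$.

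(2) \emph{The exponents of $y$ span a finite-dimensional space $\mathcal V$ over $\Q$.} Here we follow \cite{Ostrowski}. Write $P[y]=P(y,\dots,y^{(n)})$, and choose a nonzero $P$ of least total degree with $P[y]=0$. Let $P_j$ be its partial derivative in the variable $y^{(j)}$. By minimality, the series $P_j[y]$ are not all zero. Let $\eta$ be the least exponent occurring in any of them, and let $d_j$ be the coefficient of $e^{-\eta A}$ in $P_j[y]$. The polynomial $d(\lambda)=\sum_jd_j(-\lambda)^j$ is nonzero.

All but finitely many exponents $\lambda$ of $y$ satisfy $\lambda>\eta$ and $d(\lambda)\ne0$. Fix such a $\lambda$ and write $y=y_0+u$, where $y_0$ collects the terms with exponents below $\lambda$. Taylor's formula gives
\[
P[y_0]=-\sum_jP_j[y]\,u^{(j)}+\text{terms with exponents at least }2\lambda.
\]
The coefficient of $e^{-(\lambda+\eta)A}$ on the right is $-c_\lambda d(\lambda)\ne0$. So $\lambda+\eta$ is an exponent of $P[y_0]$, and is therefore a sum of exponents of $y$ below $\lambda$. The claim follows by induction along $\Lambda$.

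(3) \emph{Every $\rho_k$ lies in $\mathcal V$.} We use induction on $|k|$. The term of \eqref{eq:dirichlet} with $n=1$ and $k_1=k$ is nonzero, because $\psi(\rho_k)\ne0$. So either $\rho_k$ is an exponent of $y$, or this term is cancelled by terms with $n\ge3$. In the second case $\rho_k$ is a sum of at least three of the $\rho_j$. Comparing real parts shows that they all have $|j|<|k|$. In both cases $\rho_k\in\mathcal V$.

Steps (2) and (3) contradict Lemma \ref{lem:rank}.
\end{proof}

\begin{corollary}\label{cor:lorden}
Consider a change from $\mathcal N(0,1)$ to $\mathcal N(\theta,1)$, with $\theta\ne0$. Neither the optimal threshold $\beta\mapsto A_\beta$ nor the minimax delay $\beta\mapsto\mathrm E_0T_{A_\beta}$ is differentially algebraic on any subinterval of $(1/\Phi(-|\theta|/2),\infty)$.
\end{corollary}

\begin{proof}
Let $\mu=|\theta|/2$ and $q=0$, and use subscripts $\pm$ for the drifts $\pm\mu$. The function $y$ in \eqref{eq:ab} is the same for both drifts. We have $\ell_\pm'>0$, and $\ell_-$ maps $(0,\infty)$ onto the stated interval. Up to scale, $A_\beta$ is the inverse of $\ell_-$. So the first claim follows from Theorem \ref{thm:hyper}.

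Now suppose that $\ell_+=F(\ell_-)$ with $F$ differentially algebraic. Let $\mathcal F$ be the field generated over $\CC$ by $e^{\mu A}$, by $m_\pm,\hat m_\pm,p_\pm,\hat p_\pm$, and by all $F^{(j)}(\ell_-)$. It has finite transcendence degree. By \eqref{eq:key} and \eqref{eq:ab}, $F'(\ell_-)=e^{2\mu A}p_-^2/p_+^2$. Taking logarithmic derivatives gives
\[
2\mu=\frac{F''(\ell_-)}{F'(\ell_-)}\,\ell_-'-\frac{2p_-'}{p_-}+\frac{2p_+'}{p_+}.
\]
By Lemma \ref{lem:krein}, the right side is $y$ times an element of $\mathcal F$. Since $\mu\ne0$, we get $y\in\mathcal F$. Then \eqref{eq:krein} shows that $\mathcal F$ is closed under differentiation. So $\ell_-\in\mathcal F$ is differentially algebraic, contrary to Theorem \ref{thm:hyper}.
\end{proof}

\begin{remark}
Theorem \ref{thm:hyper} does not extend to all analytic increment densities. For the centred hyperbolic secant density, $D$ is governed by the sixth Painlev\'e equation \cite{DC}. Since $a=b$ in that case, Lemma \ref{lem:krein} shows that $\e z^{T_A}$ is differentially algebraic. By Corollary \ref{cor:variants}(1), it nevertheless has no closed form for all but countably many $z$.
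\end{remark}

\section{A numerical example}\label{sec:num}

The following check is not used in the proofs. We take $\mu=1/2$ and the small threshold $A=1$, for which the complex roots have a visible effect. Here $\nu(1)\approx0.5604$, $\omega\approx1.1859$ and $x_1\approx(-1.93+1.51\ii)\cdot10^{-3}$. The table evaluates Theorem \ref{thm:series}(2) using the roots with $|k|\le n$, to first order in the small quantities $x_k$, $k\ne0$.
\[
\begin{array}{c|cccccc}
n&0&1&2&3&4&5\\\hline
\e T_A&2.603&2.639&2.636&2.633&2.632&2.632
\end{array}
\]
Solving \eqref{eq:page} directly by three-point Gauss--Legendre quadrature gives $m\approx1.5715$ and $p\approx0.5971$, and hence $\e T_A\approx2.632$.

\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}(1)}\label{app:me}
Tilting preserves matrix-exponential densities. So we may assume that $\zeta_n$ has density $g$, that $z=1$, and that the increments are $\pm(\zeta_n-c)$. Reflecting $[0,A]$ shows that a change of sign replaces $(m,p)$ by $(\hat m,\hat p)$. It therefore suffices to treat these four functions for the increments $\zeta_n-c$.

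Let $\tilde g$ be the exponential polynomial on $\R$ that extends $g$. Write $\tilde g(y-x+c)=\sum_i\alpha_i(x)\beta_i(y)$, a finite sum of products of exponential polynomials. Then
\[
K_Au=\sum_i\alpha_i\int_0^A\beta_iu-K^\circ u,\qquad(K^\circ u)(x)=\int_0^{(x-c)^+}\tilde g(y-x+c)u(y)\,\D y.
\]
Let $\mathcal E$ be the class of functions that agree with an exponential polynomial on each $[jc,(j+1)c)$. The operator $K^\circ$ does not involve $A$ and preserves $\mathcal E$. Moreover, $(K^\circ)^ju$ vanishes on $[0,jc]$ for $j\geq1$. Hence $W=(I+K^\circ)^{-1}=\sum_j(-K^\circ)^j$ is locally a finite sum and preserves $\mathcal E$. It plays the role of the series in \cite{IY}.

An equation $u=u_0+K_Au$ is equivalent to $u=Wu_0+\sum_j\lambda_jW\alpha_j$, where
\[
\lambda_i=\int_0^A\beta_iWu_0+\sum_j\lambda_j\int_0^A\beta_iW\alpha_j.
\]
This finite system is nonsingular, because $I-K_A$ is injective. In \eqref{eq:page}, the free term $u_0(x)$ is $1$ or $\int_{A-x+c}^\infty g$. Both are finite sums of products of exponential polynomials in $A$ and in $x$. So all coefficients of the system belong to $\mathcal E$ as functions of $A$. By Cramer's rule, $u(0)$ and $u(A)$ are quotients of elements of $\mathcal E$. \qed

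\subsection{Proof of Lemma \ref{lem:rank}}\label{app:rank}
Put $\sigma=\rho_0^2/(4\pi\ii)$, so that $(\rho_k/\rho_0)^2=(\sigma+k)/\sigma$. Suppose that the span is finite-dimensional. Then the $\rho_k$ generate a finitely generated field, and all its subfields are finitely generated. So the square roots $\rho_k/\rho_0$ generate a finite extension of $\Q(\sigma)$. By Kummer theory, the numbers $\sigma+k$ fall into finitely many classes of $\Q(\sigma)^\times$ modulo squares.

If $\sigma$ is transcendental, this is impossible, because the $\sigma+k$ are distinct monic irreducible polynomials in $\sigma$.

If $\sigma$ is algebraic, let $P$ be its minimal polynomial. The norms $\pm P(-k)$ then fall into finitely many classes of $\Q^\times$ modulo squares. So only finitely many primes occur in them to an odd power. However, $P$ has a root modulo infinitely many primes, and this root is simple for all but finitely many of them. For each such prime we can choose $k$ so that the prime divides $P(-k)$ exactly once. This is a contradiction. \qed

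\begin{thebibliography}{99}

\bibitem{AAI} H.~Albrecher, P.~Asadi and J.~Ivanovs. Exact boundaries in sequential testing for phase-type distributions. \emph{J. Appl. Probab.}, 51A:347--358, 2014.

\bibitem{CP} J.~T. Chang and Y.~Peres. Ladder heights, Gaussian random walks and the Riemann zeta function. \emph{Ann. Probab.}, 25:787--802, 1997.

\bibitem{DC} I.~Dornic and R.~Conte. Geometry of the Ising persistence problem and the universal Bonnet--Manin Painlev\'e VI distribution. arXiv:2603.28632, 2026.

\bibitem{Hirota} R.~Hirota. Exact solution of the Korteweg--de Vries equation for multiple collisions of solitons. \emph{Phys. Rev. Lett.}, 27:1192--1194, 1971.

\bibitem{IY} J.~Ivanovs and K.~Yamazaki. A series expansion formula of the scale matrix with applications in change-point detection. arXiv:2109.03361, 2021.

\bibitem{JvL} A.~J.~E.~M. Janssen and J.~S.~H. van Leeuwaarden. On Lerch's transcendent and the Gaussian random walk. \emph{Ann. Appl. Probab.}, 17:421--439, 2007.

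\bibitem{Kemperman} J.~H.~B. Kemperman. A Wiener--Hopf type method for a general random walk with a two-sided boundary. \emph{Ann. Math. Statist.}, 34:1168--1193, 1963.

\bibitem{Knoth} S.~Knoth. Exact average run lengths of CUSUM schemes for Erlang distributions. \emph{Sequential Anal.}, 17:173--184, 1998.

\bibitem{Krein} M.~G. Krein. Continuous analogues of propositions on polynomials orthogonal on the unit circle. \emph{Dokl. Akad. Nauk SSSR}, 105:637--640, 1955.

\bibitem{KS} P.~Kumbhakar and V.~R. Srinivasan. Differential subfields of strongly normal extensions and algebraic differential equations. arXiv:2507.16435, 2025.

\bibitem{Lazard} M.~Lazard. Les z\'eros des fonctions analytiques d'une variable sur un corps valu\'e complet. \emph{Publ. Math. IH\'ES}, 14:47--75, 1962.

\bibitem{Lorden} G.~Lorden. Procedures for reacting to a change in distribution. \emph{Ann. Math. Statist.}, 42:1897--1908, 1971.

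\bibitem{Lotov} V.~I. Lotov. On some boundary crossing problems for Gaussian random walks. \emph{Ann. Probab.}, 24:2154--2171, 1996.

\bibitem{Moustakides} G.~V. Moustakides. Optimal stopping times for detecting changes in distributions. \emph{Ann. Statist.}, 14:1379--1387, 1986.

\bibitem{Noonan} J.~Noonan. Online change-point detection for a transient change. arXiv:2104.02734, 2021.

\bibitem{Ostrowski} A.~Ostrowski. \"Uber Dirichletsche Reihen und algebraische Differentialgleichungen. \emph{Math. Z.}, 8:241--298, 1920.

\bibitem{Page} E.~S. Page. Continuous inspection schemes. \emph{Biometrika}, 41:100--115, 1954.

\bibitem{vdPS} M.~van der Put and M.~F. Singer. \emph{Galois Theory of Linear Differential Equations}. Springer, 2003.

\bibitem{Siegmund} D.~Siegmund. \emph{Sequential Analysis: Tests and Confidence Intervals}. Springer, 1985.

\bibitem{VR} S.~Vardeman and D.~Ray. Average run lengths for CUSUM schemes when observations are exponentially distributed. \emph{Technometrics}, 27:145--150, 1985.

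\end{thebibliography}

\end{document}
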